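# The computational cost of weak anchor sets in exponential tilting

Claude

*Autonomous unpublished manuscript*

## Abstract

Maity, Yurochkin, Banerjee and Sun learn importance weights from unlabeled target data by fitting one exponential tilt per class. They show that anchor sets identify the tilt, and they bound the error of a likelihood maximizer under a curvature assumption. We ask how much of this guarantee is attainable in polynomial time. Suppose there are $K$ classes, $p$ features and $n$ target samples, the weights are bounded above and below, and the source classifier is exact. With constant curvature, the likelihood maximizer has error $O(\sqrt{Kp/n})$. A convex program that keeps only the samples in the anchor sets has error $O(\sqrt{Kp/(an)})$, where $a$ measures the strength of these sets. Assuming $\mathsf{NP}\not\subset\mathsf{P/poly}$, we prove that the second rate, capped at a constant, is the best worst-case rate in polynomial time, up to a factor $(Kp)^{\gamma}$ for any fixed $\gamma>0$. The lower bound holds for a small but fixed curvature constant, all $a\le 1/2$ of polynomial bit length, polynomial sample sizes, and infinitely many scales of $Kp$. It covers the tilt parameters, the weights and the excess target risk, and it does not require the output to belong to the model.

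## 1 Introduction

When a classifier moves to a new domain, labels from that domain are often unavailable. Maity et al. (2023) address this by modeling each target class as an exponential tilt of the corresponding source class. Their method, ExTRA, fits the tilts to unlabeled target inputs. The resulting weights can be used to evaluate or fine-tune a classifier, even if the decision boundary has moved.

Their theory has two parts. The tilt is identifiable if every class has an *anchor set*, a region where no other class occurs and the features have full dimension. Separately, if the population objective falls off quadratically from the truth, the empirical maximizer converges at a parametric rate, plus the error of the source classifier. The size of the anchor sets does not appear in this rate.

The objective is not concave, however. It is natural to hope that the same guarantee holds for some efficient algorithm, at least when the source distribution is known. We show that it does not, unless $\mathsf{NP}\subset\mathsf{P/poly}$, and we determine the achievable rate up to an arbitrarily small power of the dimension. Our results assume bounded log-weights, an exact source classifier and a fixed curvature constant.

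- In Section 4.2 we give two benchmarks. ExTRA has error $O(\sqrt{Kp/n})$ however weak the anchors are. With anchor strength $a$ and $N\ge0$ labeled target samples, a convex program has error $O(\sqrt{Kp/(an+N)})$.
- In Section 4.3 we state the main result. If $\mathsf{NP}\not\subset\mathsf{P/poly}$ and the curvature constant is small enough, then at infinitely many scales every polynomial-time estimator has worst-case error
$$\Omega\Big(\min\Big\{1,\sqrt{(Kp)^{1-\gamma}/(an+N)}\Big\}\Big)$$
for $a\le1/2$ and polynomial-size inputs. The cases $K=2$ and $p=1$ are both included.
- Under the same complexity assumption, we obtain binary problems on which ExTRA reaches 99% target accuracy from $O(p)$ samples, while a given efficient method stays below 51% as long as $an+N\le p^{1-\gamma}$.

Concept drift can occur only outside the anchor sets. In the worst case, then, the samples from the region of drift are enough for a parametric rate, yet an efficient algorithm loses almost nothing by discarding them.

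## 2 Related work

**Exponential tilt models of distribution shift** have been developed further since Maity et al. (2023). Maity (2025) gives an identification condition and doubly robust estimators for binary outcomes. Cheng et al. (2025) use instruments in place of anchor sets and prove asymptotic normality. Choi (2026) applies ExTRA to conformal prediction and notes that numerical optimization need not find the global maximum. To our knowledge, no earlier work gives a computational lower bound on the estimation rate in this model. Under label shift, which is the case $p=0$, the likelihood is concave in the class proportions (Alexandari et al., 2020).

**Hardness of likelihood maximization** is known for other latent variable models, including separable topic models (Arora et al., 2012). Sign ambiguities have been used to encode NP-hard problems in mixed linear regression (Yi et al., 2014), and our encoding of a Boolean variable has the same flavor. We need more than hardness of optimization. Our instances must be well specified, satisfy the curvature assumption with a dimension-free constant, and remain hard when some labels are revealed.

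**Statistical–computational tradeoffs** under weak supervision have been proved in restricted models of computation (Yi et al., 2016; Azar and Nadler, 2024). Blanc et al. (2025) derive tradeoffs for improper PAC learning from NP-hardness. The closest work in method is that of Zhang et al. (2014). Assuming $\mathsf{NP}\not\subset\mathsf{P/poly}$, they show that efficient sparse regression estimators with sparse output must pay for the restricted eigenvalue. We borrow their strategy of extracting a hard distribution from a worst-case assumption and placing many small instances side by side.

**Stable constraint systems** are those in which an assignment far from the solution violates many constraints. Dinur et al. (2019) and Friggstad et al. (2019) studied their hardness, and the latter developed reductions that preserve stability. We use the smooth and strong PCPs of Paradise (2020) and convert their stability into curvature of the ExTRA objective.

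## 3 The exponential tilt model

**Notation.** Let $P$ and $Q$ be the source and target laws on $\mathcal X\times[K]$. Let $\eta_k(x)=P(Y=k\mid X=x)$, and let $T:\mathcal X\to\mathbb R^p$ be a known statistic. We take $\mathcal X$ finite, with $P$ and $T$ rational, and call $(\mathcal X,P,T)$ the *design*. For $\xi=(\alpha_k,\theta_k)_{k\le K}$, write
$$h_\xi(x,k)=\alpha_k+\theta_k^\top T(x),\qquad \|\xi\|_P^2=\mathbb E_P\,h_\xi(X,Y)^2 .$$
We assume that $\|\cdot\|_P$ is a norm. It is the Euclidean norm in whitened coordinates, so it does not depend on how $T$ is scaled. For a rational $B>0$, let $\Xi_B$ be the polytope of parameters with $|h_\xi|\le B$ on the support of $P$.

**The model.** The target satisfies $dQ/dP=\omega^\star=e^{h_{\xi^\star}}$ for an unknown $\xi^\star$. We observe $n$ unlabeled draws from $Q_X$ and $N$ labeled draws from $Q$, all independent. Maity et al. consider $N=0$.

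**Fitting the model.** With the exact source classifier, the population ExTRA objective is
$$\mathfrak L(\xi)=\mathbb E_{Q_X}\log\sum_k\eta_k(X)e^{h_\xi(X,k)}-\log\mathbb E_P\,e^{h_\xi}.$$
Its empirical version $\hat{\mathfrak L}$ replaces $Q_X$ by the empirical law $\hat Q_X$ and $P$ by $\hat P$. Here $\hat P$ is either $P$ itself or the empirical law of an independent source sample at least as large as the target sample in use. The *ExTRA estimator* maximizes $\hat{\mathfrak L}$ over $\Xi_B$ and then shifts all intercepts equally so that $\mathbb E_{\hat P}e^{h}=1$.

Let $\mathcal A=\{x:\max_k\eta_k(x)=1\}$ be the union of the anchor sets. On $\mathcal A$ the input determines the label. The *anchor estimator* maximizes the concave function
$$\mathbb E_{\hat Q}\big[\mathbf 1_{\mathcal A}(X)\,h_\xi(X,Y)\big]-\mathbb E_{\hat P}\big[\mathbf 1_{\mathcal A}(X)\,e^{h_\xi(X,Y)}\big]\tag{1}$$
over $\Xi_B$, to accuracy $1/n$. This is the usual convex criterion for density ratios (Nguyen et al., 2010), restricted to $\mathcal A$. The *supervised estimator* uses (1) with the $N$ labeled samples, without the indicators, and to accuracy $1/N$.

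**Losses.** An estimator may return a parameter $\hat\xi$, any table of weights $\hat\omega$, or any classifier $\hat f:\mathcal X\to[K]$. The corresponding losses are
$$\|\hat\xi-\xi^\star\|_P,\qquad \mathbb E_P|\hat\omega-\omega^\star|,\qquad Q\{\hat f(X)\ne Y\}-\min_f Q\{f(X)\ne Y\}.\tag{2}$$
A *polynomial-time estimator* is a randomized algorithm that receives the samples and the complete tables of $P$ and $T$, and runs in time polynomial in the length of this input. Our lower bounds therefore allow unlimited source data.

## 4 Statistical and computational limits of exponential tilting

### 4.1 Assumptions

**Assumption 4.1 (bounded weights).** $\xi^\star\in\Xi_B$.

**Assumption 4.2 (curvature).** For every $\xi\in\Xi_B$,
$$\mathfrak L(\xi^\star)-\mathfrak L(\xi)\ge\mu\operatorname{Var}_P(h_\xi-h_{\xi^\star}).$$

This is our form of the strong convexity at $\xi^\star$ assumed by Maity et al. (2023, Section 4.2), who state it in the Euclidean norm for all $\xi$. That statement needs two adjustments. The objective is invariant under a common shift of the intercepts, so we use a variance. It also decreases at most linearly at infinity, so we restrict to a bounded set.

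**Assumption 4.3 (anchor strength).** For every $\xi$,
$$\mathbb E_P[\mathbf 1_{\mathcal A}(X)h_\xi(X,Y)^2]\ge a\|\xi\|_P^2 .$$

This holds for some $a>0$ exactly when every class has an anchor set whose image under $T$ affinely spans $\mathbb R^p$. It quantifies the identification condition of Maity et al. If the anchors form a representative fraction $a$ of each class, it holds with that $a$.

Let $\mathcal C(K,p,a,B,\mu)$ be the class of instances that satisfy all three assumptions.

### 4.2 Attainable rates

**Proposition 4.4.** On $\mathcal C(K,p,a,B,\mu)$, the following hold for each loss in (2).

1. The ExTRA estimator has expected loss at most $C_{B,\mu}\sqrt{Kp/n}$.
2. Use the anchor estimator if $an\ge N$ and the supervised estimator otherwise. This takes polynomial time and has expected loss at most $C_B\min\{1,\sqrt{Kp/(an+N)}\}$.

In both cases the weights are $\hat\omega=e^{h_{\hat\xi}}$ and the classifier is $\hat f(x)=\arg\max_k\eta_k(x)\hat\omega(x,k)$.

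The proof uses standard empirical process arguments. We include it so that the upper and lower bounds concern the same class.

### 4.3 The lower bound

Call $(K,p,n,N,a)$ *$(d,L)$-admissible* if
$$K\ge2,\qquad p\ge1,\qquad d\le Kp\le d^L,\qquad 1\le n\le d^L,\qquad 0\le N\le d^L,$$
and $a\in(0,1/2]$ is rational with bit length at most $d^L$.

**Theorem 4.5.** Assume $\mathsf{NP}\not\subset\mathsf{P/poly}$. For every rational $B>0$ there are $\mu,c>0$, depending only on $B$, with the following property. Fix $\gamma\in(0,1)$, $L\ge1$, a loss in (2), and a polynomial-time estimator. Then for infinitely many $d$ and every $(d,L)$-admissible tuple, some instance in $\mathcal C(K,p,a,B,\mu)$ has expected loss at least
$$c\,\min\left\{1,\sqrt{\frac{(Kp)^{1-\gamma}}{an+N}}\right\}.$$

For example, take $N=0$ and $a=(Kp)^{-10}$. ExTRA reaches any fixed small error with $O(Kp)$ samples. A polynomial-time method needs more than $(Kp)^{11-\gamma}$ samples, and $O((Kp)^{11})$ suffice.

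The theorem includes $p=1$. With many classes, adding a single tilt feature to label shift already produces the full gap.

**Fine-tuning and target performance evaluation.** For larger constant $B$, both downstream tasks can fail almost completely.

**Theorem 4.6.** Assume $\mathsf{NP}\not\subset\mathsf{P/poly}$. For every $\beta\in(0,1/2)$ there are $B,\mu,c>0$ with the following property. Fix $\gamma\in(0,1)$, $L\ge1$, and a polynomial-time estimator for one of the two tasks below. Then the corresponding statement holds for infinitely many $d$ and every $(d,L)$-admissible tuple with $K=2$.

1. *Classification.* If $a\le\beta/4$ and $an+N\le p^{1-\gamma}$, some instance in $\mathcal C(2,p,a,B,\mu)$ has target Bayes error at most $\beta$, while the returned classifier has expected target error at least $1/2-\beta$.
2. *Evaluation.* If $N=0$ and $an\le c$, then on some instance in $\mathcal C(2,p,a,B,\mu)$, the estimated target accuracy of a fixed constant classifier has expected absolute error at least $1/2-\beta$.

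On these instances, Proposition 4.4 shows that ExTRA attains excess risk and weight error at most $\beta$ from $O_\beta(p)$ unlabeled samples.

## 5 The hard instances

Where two classes overlap equally, exchanging their tilts does not change the law of the inputs. We use this ambiguity to store a Boolean variable, and we add points that impose constraints on the variables. If the constraints have a stable solution, the objective has constant curvature, although the solution is hard to find.

**Stable systems.** A pair of Boolean formulas $I=(\varphi_+,\varphi_-)$ is *valid* if one formula has exactly one satisfying assignment and the other has none. Let $b(I)\in\{\pm1\}$ be the sign of the satisfiable formula. A *clause* is an equation
$$\sigma_1z_{v_1}+\sigma_2z_{v_2}+\sigma_3z_{v_3}=-1\tag{3}$$
in three distinct $\pm1$ variables, with fixed signs $\sigma_l$. It says that exactly one of three literals is true.

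**Lemma 5.1.** There are a constant $\kappa>0$ and a polynomial-time map from valid pairs $I$ to lists of clauses, with a distinguished variable $z_0$, such that:

1. the clauses have a solution $z^\star$ with $z_0^\star=b(I)$;
2. every variable occurs in some clause, and $z_0$ occurs in at least a fraction $\kappa$ of them;
3. for every assignment $z$, the number of violated clauses is at least $\kappa$ times the number of clauses containing a variable on which $z$ and $z^\star$ differ.

Let $V=V(m)\ge m$ be a polynomial bound on the numbers of variables and clauses for pairs of length at most $m$.

**Placing the variables.** Arrange the classes in pairs $(g,+),(g,-)$ for $g\le\lfloor K/2\rfloor$, leaving one class unpaired if $K$ is odd. A *slot* is a cell $(g,j)$ of the grid $[\lfloor K/2\rfloor]\times[p]$. Suppose $Kp\ge3V^2$, so that the longer side of the grid has length at least $V$.

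If $p\ge\lfloor K/2\rfloor$, cut each row into as many disjoint segments of $V$ slots as possible. We call this the *row layout*. Otherwise do the same with the columns, which gives the *column layout*. In either case the number of segments satisfies
$$t_{\max}\ge Kp/(6V).\tag{4}$$
Take $t\le t_{\max}$ valid pairs $I_1,\dots,I_t$ of length at most $m$, and apply Lemma 5.1 to each. Place the variables of the $i$th system in distinct slots of the $i$th segment. We call this *block* $i$.

**The tilt.** Put $\lambda=B/2$, and define $\xi^\circ$ as follows. All intercepts are zero. If variable $v$ occupies slot $(g,j)$, then
$$\theta^\circ_{(g,\pm),j}=\pm\lambda z_v^\star .$$
All other slopes are zero. Write $h^\circ=h_{\xi^\circ}$.

**The source.** A *base point* $w$ carries a feature vector and a set of classes. Given $w$, the source label is uniform on that set. Points listed separately are distinct, even if their descriptions agree. Fix rationals $\nu\in(0,1/4]$ and $s\in(0,1]$, and let $e_j$ denote the $j$th coordinate vector. There are four kinds of base points.

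1. *Clause points* have total mass $\nu s^2$, divided equally among the blocks and then equally within each block. Each clause (3) contributes thirteen points. Each of its variables $v_l$, in slot $(g_l,j_l)$, gives the four points
$$(0,\{(g_l,+)\}),\qquad(0,\{(g_l,-)\}),\qquad(\pm e_{j_l},\{(g_l,+),(g_l,-)\}).$$
In the row layout all $g_l$ equal some $g$, and the thirteenth point is $(\sum_l\sigma_le_{j_l},\{(g,+)\})$. In the column layout all $j_l$ equal some $j$, and it is $(e_j,\{(g_1,\sigma_1),(g_2,\sigma_2),(g_3,\sigma_3)\})$.
2. *Readout points* have equal masses with total $1-2\nu-\nu s^2$. Each block contributes $(se_j,\{(g,+),(g,-)\})$, where $(g,j)$ is the slot of its variable $z_0$.
3. *Intercept points* have equal masses with total $\nu$. Each block contributes $(0,\{(g,+)\})$ and $(0,\{(g,-)\})$, with $g$ as in its readout point.
4. *Filler points* have equal masses with total $\nu$. They are $(0,\{k\})$ for each class $k$, and $(e_j,\{k\})$ for each slope $\theta_{k,j}$ not attached to a variable.

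The input is $X=(w,R)$, and $T(X)$ is the feature vector of $w$. An independent coin sets $R=Y$ with probability $a$, and $R=\perp$ otherwise. This defines $P$. The target is
$$dQ=Z^{-1}e^{h^\circ}dP,\qquad Z=\mathbb E_Pe^{h^\circ}.$$

**Lemma 5.2.** Every such instance belongs to $\mathcal C(K,p,a,B,\mu)$, where $\mu>0$ depends only on $B$ and $\nu$.

At readout point $i$, the more likely target class is $(g,b(I_i))$, with a margin of order $s$. The next lemma says that an efficient algorithm cannot find these signs.

**Lemma 5.3.** Assume $\mathsf{NP}\not\subset\mathsf{P/poly}$. Fix $B,\nu,\gamma,L$, and a randomized polynomial-time algorithm that receives the design, the locations of the readout points and the samples, and returns signs $\hat b_1,\dots,\hat b_t$. Let $\psi$ be the fraction of indices with $\hat b_i\ne b(I_i)$, and put $C_0=e^B(1+\lambda^2)$.

For infinitely many $m$, the following holds with $d=\lceil(6V(m))^{2/\gamma}\rceil$. For every $(d,L)$-admissible tuple, every $1\le t\le t_{\max}$ and every $s\in\{1,2^{-1},\dots,2^{-d}\}$, there are valid pairs $I_1,\dots,I_t$ of length at most $m$ such that
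$$\mathbb E\psi\ge\frac12-\frac2m-s\sqrt{\frac{C_0(an+N)}t}.\tag{5}$$

Theorem 4.5 follows by choosing $s$ of order $\min\{1,\sqrt{t/(an+N)}\}$. A constant fraction of the signs are then wrong, which costs order $s$ in each loss.

## 6 Conclusion

In the exponential tilt model, constant curvature is enough for a parametric statistical rate. Assuming $\mathsf{NP}\not\subset\mathsf{P/poly}$, the worst-case polynomial-time rate is governed by the effective number of labels, $an+N$.

The result has three limitations. First, the bounds differ by an arbitrarily small power of $Kp$, and we do not know whether they can be matched up to constants. Second, the curvature constant in the lower bound is small, and the assumption concerns values of the objective. Stronger conditions that exclude spurious stationary points are not covered. Third, our designs are discrete and sparse, and some points have large norm after whitening. Regularity conditions on the features may permit better algorithms.

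## A Proofs

### A.1 Proof of Proposition 4.4

**Lemma A.1.** Let $W_1,\dots,W_n$ be i.i.d. on a finite set, with empirical mean $\hat{\mathbb E}$. Let $U\subset\mathbb R^D$ be compact. Suppose there are matrices $H(w)$ such that $|f_u(w)-f_v(w)|\le\|H(w)(u-v)\|_2$ for all $u,v\in U$. Then for every $\zeta>0$,
$$\mathbb E\sup_{u\in U}\big\{(\hat{\mathbb E}-\mathbb E)f_u-\zeta\|u\|_2^2\big\}\le\frac{\pi\,\mathbb E\|H(W_1)\|_F^2}{2\zeta n}.$$

*Proof.* Symmetrize, and use Jensen's inequality to replace the random signs by standard Gaussians $g_i$. The left side is then at most
$$\mathbb E\sup_u\Big\{\frac{\sqrt{2\pi}}n\sum_ig_if_u(W_i)-\zeta\|u\|_2^2\Big\}.$$
Of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. This is the Sudakov–Fernique inequality (Adler and Taylor, 2007, Theorem 2.2.3). Conditionally on the data, we may therefore replace $g_if_u(W_i)$ by $G_i^\top H(W_i)u$, where the $G_i$ are independent standard Gaussian vectors. The new supremum is at most
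$$\frac{2\pi}{4\zeta n^2}\Big\|\sum_iH(W_i)^\top G_i\Big\|_2^2 .$$
Taking expectations proves the lemma. ∎

Put $D=K(p+1)\le2Kp$ and $h^\star=h_{\xi^\star}$.

**The ExTRA estimator.** Let $r_h(x)=\sum_k\eta_k(x)e^{h(x,k)}$, and define
$$M(h)=\mathbb E_Q\log r_h-\mathbb E_Pe^h,$$
with empirical version $\hat M$. For $\xi\in\Xi_B$, the maximum of $\hat M(h_\xi+\tau)$ over constants $\tau$ equals $\hat{\mathfrak L}(\xi)-1$. It is attained at $\tau=-\log\mathbb E_{\hat P}e^{h_\xi}\in[-B,B]$. Hence the ExTRA estimator maximizes $\hat M$ over
$$U=\{h_\xi+\tau:\xi\in\Xi_B,\ |\tau|\le B\}.$$

For $h\in U$, put $\Delta=h-h^\star$ and $y=\mathbb E_Pe^h$. Assumption 4.2 and $|\log y|\le2B$ give
$$M(h^\star)-M(h)\ge\mu\operatorname{Var}_P\Delta+(y-1-\log y)\ge\mu\operatorname{Var}_P\Delta+c_B(\log y)^2.$$
We also have $\log y=\mathbb E_P\Delta+\log\mathbb E_Qe^{\Delta-\mathbb E_P\Delta}$. Since $\Delta$ and $dQ/dP$ are bounded, the last term has absolute value at most $C_B\sqrt{\operatorname{Var}_P\Delta}$. It follows that, for some $\zeta=\zeta(B,\mu)>0$,
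$$M(h^\star)-M(h)\ge3\zeta\,\mathbb E_P\Delta^2.$$

Write $\Delta=u^\top\phi$, where the $D$ coordinates of $\phi$ form an $L^2(P)$-orthonormal basis of $\{h_\xi\}$. Let $f_u=\log(r_h/r_{h^\star})$ and $f'_u=e^{h^\star}-e^h$. Optimality of the estimator $\hat u$ gives
$$\zeta\|\hat u\|_2^2\le\sup_u\big\{(\mathbb E_{\hat Q}-\mathbb E_Q)f_u-\zeta\|u\|_2^2\big\}+\sup_u\big\{(\mathbb E_{\hat P}-\mathbb E_P)f'_u-\zeta\|u\|_2^2\big\}.\tag{6}$$
Lemma A.1 applies to $f_u$ with the matrix whose rows are $e^{4B}\sqrt{\eta_k(x)}\,\phi(x,k)^\top$. It applies to $f'_u$ with $e^{2B}\phi^\top$. Both matrices have expected squared Frobenius norm at most $C_BD$. Therefore $\mathbb E\|\hat\xi-\xi^\star\|_P^2\le C_{B,\mu}D/n$.

**The convex estimators.** For $\xi\in\Xi_B$, the population value of (1) falls short of its value at $\xi^\star$ by
$$\mathbb E_P\big[\mathbf 1_{\mathcal A}(e^{h_\xi}-e^{h^\star}-e^{h^\star}\Delta)\big]\ge\tfrac12e^{-B}\,\mathbb E_P[\mathbf 1_{\mathcal A}\Delta^2].$$
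Now choose $\phi$ orthonormal for the measure $\mathbf 1_{\mathcal A}\,dP$. Then (6) holds with $\zeta=e^{-B}/6$, $f_u=\mathbf 1_{\mathcal A}\Delta$, $f'_u=\mathbf 1_{\mathcal A}(e^{h^\star}-e^h)$, and an additional $1/n$ for the optimization error. Lemma A.1 and Assumption 4.3 give
$$a\,\mathbb E\|\hat\xi-\xi^\star\|_P^2\le\mathbb E\|\hat u\|_2^2\le C_BD/n.$$
Without the indicators, the same argument gives $C_BD/N$ for the supervised estimator. Both estimators also satisfy $\|\hat\xi-\xi^\star\|_P\le2B$. Each maximizes a smooth concave function over an explicit, bounded, full-dimensional rational polytope. The ellipsoid method does this in polynomial time (Grötschel et al., 1988).

**The other losses.** The log-weights are bounded, so $\mathbb E_P|\hat\omega-\omega^\star|\le C_B\|\hat\xi-\xi^\star\|_P$. The target Bayes rule maximizes $\eta_k(x)\omega^\star(x,k)$. Thus a point $x$ contributes at most $P_X(x)\sum_k\eta_k(x)|\hat\omega-\omega^\star|(x,k)$ to the excess risk of $\hat f$. Summing over $x$ bounds the excess risk by $\mathbb E_P|\hat\omega-\omega^\star|$. ∎

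### A.2 Proof of Lemma 5.1

Paradise (2020) proves that every NP relation has a smooth and strong canonical PCP with logarithmic randomness and constant query complexity. We use the following special case.

**Theorem A.2 (Paradise).** There are constants $q\ge1$ and $\kappa_0>0$, and a polynomial-time map from Boolean formulas $\varphi$ to lists of tests, each reading at most $q$ bits of a binary string $\pi$, such that:

- every bit is read by the same fraction of the tests;
- if $\varphi$ is unsatisfiable, every $\pi$ fails at least a fraction $\kappa_0$ of the tests;
- if $\varphi$ has exactly one satisfying assignment, some $\pi^\star$ passes all tests, and every $\pi$ fails at least a fraction $\kappa_0\operatorname{dist}(\pi,\pi^\star)$ of them.

Here $\operatorname{dist}$ is relative Hamming distance.

**Combining two systems.** Apply the theorem to $\varphi_+$ and $\varphi_-$, with strings $\pi_+$ and $\pi_-$. For each pair of tests $(\tau_+,\tau_-)$, form a combined test that reads $z_0$ and the bits read by either test. It accepts if $\tau_{z_0}$ accepts and every bit read by $\tau_{-z_0}$ is zero.

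Write $b=b(I)$. The assignment $z_0=b$, $\pi_b=\pi^\star$, $\pi_{-b}=0$ passes all combined tests. Call its bits *correct*.

Suppose an assignment fails a fraction $\rho$ of the combined tests. If $z_0\ne b$, then $\rho\ge\kappa_0$. If $z_0=b$, then $\tau_b$ reads an incorrect bit with probability at most $q\operatorname{dist}(\pi_b,\pi^\star)\le q\rho/\kappa_0$, and $\tau_{-b}$ does so with probability at most $\rho$. In both cases the fraction of combined tests that read an incorrect bit is at most $C_1\rho$, where $C_1=1+q/\kappa_0$.

**Converting tests to clauses.** Let $\mathrm{One}(\cdot,\cdot,\cdot)$ state that exactly one argument is true. Identifying true with $+1$ makes this a clause of the form (3). With fresh variables $o,u,v,w$, the clauses
$$\mathrm{One}(o,u,\neg x),\qquad \mathrm{One}(o,v,\neg y),\qquad \mathrm{One}(v,w,x)$$
have exactly one solution for each $(x,y)$, and in it $o=x\wedge y$. With fresh variables $u,v$, the clauses
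$$\mathrm{One}(x,u,v),\qquad \mathrm{One}(\neg x,\neg u,v),\qquad \mathrm{One}(\neg x,u,\neg v)$$
have exactly one solution if $x$ is true and none otherwise.

Write each combined test as a bounded-size circuit of conjunctions and negations. Add a gate $x\wedge x$ for each input $x$, so that every input occurs. Encode each gate by the first gadget, and require the output to be true by the second. Each test becomes a group of at most $C_2$ clauses. The group is satisfiable exactly when the test accepts, and its auxiliary variables are then uniquely determined.

Let $z^\star$ be the resulting extension of the correct assignment. This gives property 1. Property 2 holds with constant $1/C_2$, since $z_0$ occurs in every group.

Suppose $z$ violates $W$ clauses. At most $W$ groups contain a violated clause, so at most $W$ tests reject. Hence at most $C_1W$ tests read an incorrect bit. A fully satisfied group with correct inputs agrees with $z^\star$ on all its variables. So at most $C_2(1+C_1)W$ clauses contain a variable on which $z$ and $z^\star$ differ. This proves property 3. ∎

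### A.3 Proof of Lemma 5.2

For every class, the feature vectors $0,e_1,\dots,e_p$ all occur with positive mass, so $\|\cdot\|_P$ is a norm. We have $|h^\circ|\le\lambda$ on the support of $P$, using (3) at the thirteenth points of the row layout. Hence $|\log Z|\le\lambda$, and Assumption 4.1 holds. The event $R\ne\perp$ has probability $a$, is independent of $(w,Y)$, and implies $X\in\mathcal A$. This gives Assumption 4.3.

It remains to prove Assumption 4.2. In this proof, $c$ and $C$ denote positive constants depending only on $B$ and $\nu$.

**Reduction to base points.** Take $\xi\in\Xi_B$. Add a constant to $h_\xi$ to obtain $h$ with $\mathbb E_Pe^h=Z$. Then $|h|\le3B$ on the support of $P$, so all intercepts and slopes of $h$ lie in $[-6B,6B]$.

Let $r(w)$ be the average of $e^{h(w,k)}$ over the classes of $w$, and define $r^\circ$ in the same way from $h^\circ$. With $dQ'=Z^{-1}e^hdP$, we have
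$$\mathfrak L(\xi^\star)-\mathfrak L(\xi)=\mathrm{KL}(Q_X\|Q'_X)\ge Z^{-1}\mathbb E_P(\sqrt r-\sqrt{r^\circ})^2\ge c\,\mathbb E_P(r-r^\circ)^2.$$
The first inequality discards $R$ and then bounds KL divergence below by squared Hellinger distance. The function $\Delta=h-h^\circ$ differs from $h_\xi-h_{\xi^\star}$ by a constant. It therefore suffices to show that
$$\mathbb E_P\Delta^2\le C\,\mathbb E_P(r-r^\circ)^2.\tag{7}$$

**Rounding one variable.** For a variable $v$ in slot $(g,j)$, let $y_v=(\alpha_+,\alpha_-,u_+,u_-)$ list the intercepts and $j$th slopes of $h$ for the classes $(g,\pm)$. The values of $r$ at the four points of $v$ are
$$\Phi(y_v)=\Big(e^{\alpha_+},\ e^{\alpha_-},\ \frac{e^{\alpha_++u_+}+e^{\alpha_-+u_-}}2,\ \frac{e^{\alpha_+-u_+}+e^{\alpha_--u_-}}2\Big).$$
The values of $r^\circ$ there are $\Phi^\circ=(1,1,\cosh\lambda,\cosh\lambda)$.

Suppose $\Phi(y)=\Phi^\circ$. Then both intercepts vanish. Dividing the third coordinate by the fourth gives $u_++u_-=0$, and hence $|u_+|=\lambda$. So the only solutions are
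$$y^{z}=(0,0,\lambda z,-\lambda z),\qquad z=\pm1.$$
At each of them, the Jacobian of $\Phi$ is block triangular, with determinant of absolute value $\sinh(2\lambda)/2>0$. Using the Jacobian near these two points and compactness elsewhere, we obtain
$$\min_{z=\pm1}\|y-y^z\|_2\le C\|\Phi(y)-\Phi^\circ\|_2\qquad\text{for all }y\in[-6B,6B]^4.\tag{8}$$
Let $z_v$ attain the minimum for $y_v$, and put $\delta_v=\|y_v-y^{z_v}\|_2$.

**Detecting a violated clause.** For a clause $\Gamma$, let $\rho_\Gamma$ be the sum of $(r-r^\circ)^2$ over its thirteen points. By (8),
$$\sum_{v\in\Gamma}\delta_v^2\le C\rho_\Gamma.\tag{9}$$
At the thirteenth point, $r$ is a $C$-Lipschitz function of $(y_v)_{v\in\Gamma}$. Put $S=\sum_l\sigma_lz_{v_l}$. At the rounded vectors $(y^{z_v})_{v\in\Gamma}$, this function equals
$$e^{\lambda S}\ \text{ in the row layout},\qquad \cosh\lambda+\tfrac S3\sinh\lambda\ \text{ in the column layout}.$$
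Both expressions increase strictly in $S\in\{-3,-1,1,3\}$, and both equal $r^\circ$ at $S=-1$. If $z$ violates $\Gamma$, it follows that $c\le\sqrt{\rho_\Gamma}+C\sum_{v\in\Gamma}\delta_v$. Together with (9), this gives
$$\mathbf 1\{z\text{ violates }\Gamma\}\le C\rho_\Gamma.\tag{10}$$

**Using stability.** Let $\bar\rho_i$ be the average of $\rho_\Gamma$ over the clauses of block $i$, and write $y_v^\star=y^{z_v^\star}$. We have
$$\|y_v-y_v^\star\|_2^2\le2\delta_v^2+16\lambda^2\,\mathbf 1\{z_v\ne z_v^\star\}.$$
Combining (9), (10) and property 3 of Lemma 5.1 yields
$$\operatorname*{avg}_{\Gamma\text{ in block }i}\ \sum_{v\in\Gamma}\|y_v-y_v^\star\|_2^2\le C\bar\rho_i.\tag{11}$$
By property 2, the distinguished variable of the block then satisfies
$$\|y_0-y_0^\star\|_2^2\le C\bar\rho_i.\tag{12}$$

**Summing over the points.** The clause points contribute exactly $\frac{\nu s^2}{13t}\sum_i\bar\rho_i$ to $\mathbb E_P(r-r^\circ)^2$. We now bound each contribution to $\mathbb E_P\Delta^2$.

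- At the points of a clause $\Gamma$, we have $\Delta^2\le C\sum_{v\in\Gamma}\|y_v-y_v^\star\|_2^2$. By (11), the clause points contribute at most $\frac{Cs^2}t\sum_i\bar\rho_i$.
- Intercept and filler points carry a single class, so $\Delta^2\le C(r-r^\circ)^2$ at each of them.
- Readout point $i$ has mass at most $1/t$. By (12), we have $\Delta^2\le2(\alpha_+^2+\alpha_-^2)+Cs^2\bar\rho_i$ there. The first term is controlled by the two intercept points of block $i$, each of mass $\nu/(2t)$. The second is controlled by its clause points.

Adding these bounds proves (7). ∎

### A.4 Proof of Lemma 5.3

**A hard distribution.** We first record a standard consequence of the minimax theorem. For every $k$ there are infinitely many $m$ with a distribution $\mathcal D_m$ on valid pairs of length at most $m$, under which no circuit of size $m^k$ computes $b(I)$ with probability greater than $1/2+1/m$. By fixing random bits, the same bound holds for randomized circuits.

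Suppose this fails for some $k$ and all large $m$. By the minimax theorem, some distribution on circuits of size $m^k$ is correct on every valid pair with probability at least $1/2+1/m$. The majority of $m^3$ independent such circuits errs on a given pair with probability at most $e^{-2m}$. There are at most $2^{m+1}$ pairs, so some such majority is correct on all of them.

If $\varphi$ has a unique satisfying assignment, applying these circuits to the pairs $(\varphi\wedge x_j,\varphi\wedge\neg x_j)$ recovers it. Checking the output distinguishes uniquely satisfiable formulas from unsatisfiable ones. SAT has a randomized polynomial-time reduction to this promise problem (Valiant and Vazirani, 1986). Amplifying and fixing the randomness gives $\mathsf{NP}\subset\mathsf{P/poly}$, a contradiction.

**Removing one block's labels.** Take such an $m$, with $k$ to be chosen below. The construction is defined because $Kp\ge d\ge36V^2$. Draw $I_1,\dots,I_t$ independently from $\mathcal D_m$.

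The target mass of a base point is $P(w)r^\circ(w)/Z$. Depending only on the type of the point, $r^\circ(w)$ equals
$$1,\qquad\cosh\lambda,\qquad e^{-\lambda},\qquad\tfrac13(e^\lambda+2e^{-\lambda}),\qquad\text{or}\qquad\cosh(\lambda s).\tag{13}$$
So the target law of $w$ can be computed without solving any system. The conditional law $Q(Y\mid w)$ depends only on the solution of the block that contains $w$, if there is one. Under $Q$, the label is still revealed by an independent coin of probability $a$.

Fix $i$. Define $Q^{(i)}$ in the same way as $Q$, except that $Y$ is uniform on the classes of $w$ at the clause and readout points of block $i$.

At a clause point, the KL divergence of $Q(Y\mid w)$ from the uniform law is at most $\log3$. At a readout point it is at most the $\chi^2$ divergence, which is $\tanh^2(\lambda s)$. Since $dQ/dP\le e^B$,
$$\mathrm{KL}(Q\|Q^{(i)})\le\frac{e^B(\nu s^2\log3+\lambda^2s^2)}t\le\frac{C_0s^2}t.$$
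An unlabeled sample reveals $Y$ with probability $a$ and otherwise shows only $w$. Therefore $\mathrm{KL}(Q_X\|Q_X^{(i)})=a\,\mathrm{KL}(Q\|Q^{(i)})$. By Pinsker's inequality, the laws of the full data set under $Q$ and $Q^{(i)}$ are within total variation distance
$$s\sqrt{C_0(an+N)/t}.\tag{14}$$

**The circuit.** Condition on the pairs other than $I_i$. Hardwire these pairs, their solutions and the numerical parameters into a randomized circuit. On input $I_i$, the circuit builds the design, draws the data from $Q^{(i)}$, runs the algorithm, and returns $\hat b_i$. It does not need the solution of $I_i$. Polynomially many bits of precision keep the total sampling error below $1/m$ in total variation.

Both $d$ and $V$ are polynomial in $m$, so the design and the data have size polynomial in $m$. This bound is uniform over admissible tuples and over the allowed $t$ and $s$. The circuit therefore has size at most $m^k$, for an exponent $k$ that depends only on the algorithm and on $B,\nu,\gamma,L$. We use this $k$ above.

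The circuit is correct with probability at most $1/2+1/m$. Adding the sampling error and (14), we find that on genuine data
$$\Pr\{\hat b_i\ne b(I_i)\}\ge\frac12-\frac2m-s\sqrt{\frac{C_0(an+N)}t}.$$
Averaging over $i$ proves (5) in expectation over the pairs. Hence some fixed choice of pairs satisfies it. ∎

### A.5 Proof of Theorem 4.5

Set $\nu=1/4$, and take $\mu$ from Lemma 5.2. Let $x_i$ be readout point $i$ with $R=\perp$, and let $(g,\pm)$ be its classes.

Convert the estimator's output into signs as follows. For a parameter or a table of weights, let $\hat b_i$ be the sign of the class with the larger estimated weight at $x_i$, breaking ties toward $+$. For a classifier, let $\hat b_i=+1$ exactly when $\hat f(x_i)=(g,+)$.

Apply Lemma 5.3 with $t=t_{\max}$ and $m$ large. By (4) and the choice of $d$,
$$t\ge(Kp)^{1-\gamma/2}.\tag{15}$$
Let $s$ be the largest number in $\{1,1/2,1/4,\dots\}$ with $s\sqrt{C_0(an+N)/t}\le1/8$. Then
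$$s\ge\min\Big\{1,\ \tfrac1{16}\sqrt{t/(C_0(an+N))}\Big\}.\tag{16}$$
In particular $s\ge2^{-d}$ for large $m$. For $m\ge16$, Lemma 5.3 supplies an instance with $\mathbb E\psi\ge1/4$.

Since $a\le1/2$, each of the two outcomes $(x_i,(g,\pm))$ has source mass at least $1/(16t)$. Their true log-weights differ by $2\lambda s$. Their true weights differ by $2\sinh(\lambda s)/Z\ge2\lambda e^{-\lambda}s$. Both differences favor the class $(g,b(I_i))$. A wrong sign $\hat b_i$ therefore has the following cost.

- For a parameter estimate, the two squared log-weight errors sum to at least $2\lambda^2s^2$.
- For a weight estimate, the two absolute errors sum to at least $2\lambda e^{-\lambda}s$.
- A classifier misses the Bayes class at $x_i$, which adds at least $2\lambda e^{-\lambda}s/(16t)$ to its excess risk.

Summing over $i$, the parameter loss is at least $\lambda s\sqrt{\psi/8}\ge\lambda s\psi/\sqrt8$. The other two losses are at least $\lambda e^{-\lambda}s\psi/8$. Taking expectations and using (15) and (16) proves the theorem. ∎

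### A.6 Proof of Theorem 4.6

Take $s=1$, a positive rational $\nu\le\beta/12$, and a rational $B=2\lambda$ with $1/(1+e^{2\lambda})\le\beta/4$. Take $\mu$ from Lemma 5.2.

No value in (13) exceeds the readout value $\cosh\lambda$. So the readout points have total target mass at least $1-3\nu\ge1-\beta/4$, divided equally among them. At readout point $i$, the label has sign $b(I_i)$ with probability at least $1-\beta/4$. The target Bayes error is therefore at most $\beta/2$.

**Classification.** Use $t=t_{\max}$ and the signs defined in Appendix A.5. By (15) and $an+N\le p^{1-\gamma}$, the last term of (5) tends to zero as $m$ grows. For large $m$, Lemma 5.3 thus gives an instance with $\mathbb E\psi\ge1/2-\beta/4$. Since $a\le\beta/4$,
$$Q\{\hat f(X)\ne Y\}\ge(1-\beta/4)^3\,\psi\ge\psi-3\beta/4.$$
Taking expectations proves the first statement.

**Evaluation.** Use $t=1$ and $c=\beta^2/(16C_0)$. The classifier that always predicts the positive class has accuracy $A=Q\{Y=(1,+)\}$. This is within $\beta/2$ of $\mathbf 1\{b(I_1)=+1\}$.

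Clip the estimate $\hat A$ to $[0,1]$, which does not increase its error, and output $\hat b_1=+1$ with probability $\hat A$. The precision needed for this coin can be included in the sampling error allowed in Appendix A.4. For large $m$, Lemma 5.3 gives an instance with
$$\frac12-\frac\beta2\le\Pr\{\hat b_1\ne b(I_1)\}=\mathbb E\big|\hat A-\mathbf 1\{b(I_1)=+1\}\big|\le\mathbb E|\hat A-A|+\frac\beta2.$$
This proves the second statement. ∎
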